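# Sharp Bounds on the Size of Solutions in Mixed-integer Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia, Dey and Molinaro proved that a feasible system of one quadratic inequality and any number of linear inequalities, in $p$ integer and $q$ continuous variables, has a solution of polynomial size. We determine how large the smallest solution can be. For fixed $p,q$ and integer data bounded by $L$, its worst-case norm has order exactly $L^{e(p,q)}$, with an explicit exponent. Writing $n=p+q$, the exponent is $2n-1$ in both the pure integer and the pure continuous case. In the mixed case it can be fractional, and it reaches $3n-\log_2 n+O(1)$. The upper bound follows from a bound in terms of subdeterminants, which also shows that a linear number of bits per coordinate suffices.

## 1 Introduction

A *mixed-integer quadratic program (MIQP)* asks for the minimum of $x^\top Hx+c^\top x$ subject to $Ax\le b$ and $x\in\mathbb Z^p\times\mathbb R^q$. Here $n=p+q\ge1$, and the symmetric matrix $H$ may be indefinite. The decision version asks whether the set $\mathcal F$ of solutions of
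$$x^\top Hx+c^\top x+d\le 0,\qquad Ax\le b,\qquad x\in\mathbb Z^p\times\mathbb R^q \tag{1}$$
is non-empty. Del Pia, Dey and Molinaro [8, Theorem 1] proved that a feasible rational instance of size $\phi$ has a solution of size at most $f(\phi)$, for an unspecified polynomial $f$.

For linear systems much more is known. With integer data, a feasible system has a solution whose $\ell_\infty$-norm is at most $n+1$ times the largest subdeterminant of $[A\ b]$; see [9] and [14, Chapter 17]. For fixed $n$ and entries bounded by $L$, the worst case has order $L^n$, however many variables are integer. We prove a subdeterminant bound for (1) and find the exact order of growth. Unlike in the linear case, it depends on the number of integer variables.

### 1.1 Statement of results and discussion

For integer data, let
$$G=\begin{pmatrix}2H&c\\ c^\top&2d\end{pmatrix},\qquad \tilde A=(-A\ \ b),\qquad M=\begin{pmatrix}G&\tilde A^\top\\ \tilde A&0\end{pmatrix}.$$
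Let $\Delta_j$ be the largest absolute value of a minor of $M$ of order at most $j$. We count the empty minor, so $\Delta_j\ge1$, and we set $\Delta_j=1$ for $j<0$. Let $\Delta=\max_j\Delta_j$. Define
$$\alpha_p=1-\frac1{2^{p-1}}\quad(p\ge1),\qquad \beta_p=1-\frac1{2^{p-1}-1}\quad(p\ge2),\qquad \alpha_0=\beta_0=\beta_1=0.$$

**Theorem 1.** *Suppose that the data of (1) are integral and $\mathcal F\neq\emptyset$. Then $\mathcal F$ contains a rational point $x^0$, with common denominator at most $\Delta_{2q}$, such that*
$$\|x^0\|_\infty\le 11\,n^9\,\Delta_{2n-1}\,\Theta,\qquad\text{where}\quad \Theta=\max\left\{\Delta_{2q-2}^{\alpha_p/2},\ \Delta_{2q}^{\beta_p/2}\right\}.$$

The bound is always at most $11n^9\Delta^{3/2}$. It is at most $11n^9\Delta$ if $p=0$ or $q=0$. We have not tried to optimize the factor $11n^9$, but the dependence on the size of the data is exact. Let $S_{p,q}(L)$ be the supremum of $\min_{x\in\mathcal F}\|x\|_\infty$ over all feasible instances with integer entries in $[-L,L]$ and any number of linear inequalities.

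**Theorem 2.** *Let*
$$e(p,q)=2n-1+\max\{\alpha_p(q-1),\ \beta_p\,q\}.$$
*For all $p,q$, and all $L$ sufficiently large in terms of $n$,*
$$n^{-O(n)}L^{e(p,q)}\le S_{p,q}(L)\le n^{O(n)}L^{e(p,q)}.$$

For example, $e(4,0)=e(0,4)=7$, while $e(2,2)=15/2$ and $e(3,1)=23/3$. For given $n$, the largest exponent is $3n-\log_2n+O(1)$. Since $M$ has rank at most $2n+2$, it follows that no bound of the form $g(n)\Delta^\gamma$ with a constant $\gamma<3/2$ holds in all dimensions.

Theorem 1 also gives the optimal order of the function $f$ of [8]. We encode vectors and matrices entry by entry, as in [14], so that $\phi\ge n^2$.

**Corollary 3.** *A feasible rational instance of (1) of size $\phi$ has a solution in which every coordinate has size $O(\phi)$. The total size of this solution is $O(n\phi)=O(\phi^{3/2})$, and the exponent $3/2$ is optimal.*

*Proof.* For each non-zero term $(a/a')x_j$ or $(a/a')x_ix_j$ in (1), introduce a continuous variable $y$ with $a'y=x_j$, and rewrite the term as $ay$ or $ax_iy$. Treat constants in the same way, with $1$ in place of $x_j$. Then double the quadratic inequality.

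The new instance has integer data and $O(\phi)$ variables, and the non-zero entries of its matrix $M$ have total size $O(\phi)$. Hence $\Delta\le\prod_{i,j}(1+|M_{ij}|)=2^{O(\phi)}$, and Theorem 1 gives the upper bound. For the lower bound, the system $x_1\ge2^{n^2}$, $x_i\ge x_1$ has size $O(n^2)$, and each of its solutions has size at least $n^3$. $\square$

When the objective is bounded below, the factor $\Theta$ is not needed.

**Proposition 4.** *A feasible MIQP with integer data and finite infimum has an optimal solution with $\|x\|_1\le6n^3\Delta$, where $M$ is formed with $d=0$.*

We now compare these results with earlier work.

1. **Size bounds.** The closest results are [8] and its continuous predecessor [15]. Ari, Del Pia and Hildebrand [1] extend the pure integer case of [8], in fixed dimension, to quadratics with coefficients in a number field of fixed degree. They also show that cubic objectives can force exponentially long optimal solutions. We know of no earlier determination of the growth of $S_{p,q}$.

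2. **Algorithms.** Ari and Hildebrand [2] obtain explicit running times in terms of the dimension, the coefficients and the subdeterminants of $A$. Integer quadratic programming in fixed dimension is now known to be polynomially solvable, by [3] for polytopes and by work of Wei in general (see [7, Proposition 20]). We do not use these results.

3. **Methods.** The division into three cases, according to curvature and slope along recession directions, comes from [8]. So does the idea of decomposing along rays that minimize the curvature. Our null directions are polyhedral analogues of the minimal zeros of [11]. Claim 2 below adapts the product-sum argument for lattice points in simplices, developed in [10, 12, 13, 4, 5]. The lower bounds were suggested by the doubly exponential simplices of [16].

Section 2 sets up notation and the tools we need. Section 3 proves Theorem 1 and Proposition 4, and Section 4 proves Theorem 2.

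## 2 Preliminaries

### 2.1 Notation

Changing the sign of a variable preserves every $\Delta_j$. We may therefore work in the non-negative orthant and, for Theorem 1, assume that it meets $\mathcal F$.

We use homogeneous coordinates $X=(x,t)\in\mathbb R^{n+1}$, and write
$$G(X,Y)=X^\top GY,\qquad G(X)=G(X,X),\qquad N(X)=x_1+\dots+x_n.$$
Let $\mathcal R$ consist of the rows of $\tilde A$, viewed as linear forms, and the coordinate forms $x_1,\dots,x_n,t$. Put
$$P=\{X: t(X)=1,\ \ell(X)\ge0\text{ for all }\ell\in\mathcal R\}.$$
On $P$ and on its recession cone $\operatorname{rec}P$ we have $N(X)=\|x\|_1$.

Let $C=\{0\}^p\times\mathbb R^q\times\{0\}$, and call the vectors of $\mathbb Z^{n+1}+C$ *mixed*. The non-negative solutions of (1) are the mixed points $X\in P$ with $G(X)\le0$. Throughout,
$$\Gamma=n^2\Delta_{2n-1}.$$

### 2.2 Bordered determinants

We keep track of determinants with exterior products. Extend $G$ to multivectors by
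$$G(y_1\wedge\dots\wedge y_j,\ z_1\wedge\dots\wedge z_j)=\det\big(G(y_i,z_l)\big).$$
In degree zero this is the product of scalars. Contraction by a linear form $\ell$ is
$$\iota_\ell(y_1\wedge\dots\wedge y_j)=\sum_i(-1)^{i-1}\ell(y_i)\,y_1\wedge\dots\wedge\widehat{y_i}\wedge\dots\wedge y_j.$$
For a list $I$ of forms, let $\iota_I$ be the composition of their contractions, and let $\omega_I=\iota_I(e^1\wedge\dots\wedge e^{n+1})$. For a rational subspace $V$, let $\omega_V$ be the exterior product of a basis of $V\cap\mathbb Z^{n+1}$.

If $I$ is linearly dependent, then $\omega_I=0$. Suppose that $I$ consists of $k$ independent integer forms. Extend a basis $B$ of $\ker I\cap\mathbb Z^{n+1}$ to a unimodular matrix $[B\ Y]$. Then
$$\omega_I=\pm\det(IY)\,\omega_{\ker I},\qquad |\det(IY)|=[\mathbb Z^k:I\mathbb Z^{n+1}]. \tag{2}$$

Let $\omega$ be a multivector of top degree in a subspace $U$, and let $y,y_i,z_i$ be $G$-orthogonal to $U$. The definitions give
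$$\begin{aligned}G(\omega\wedge y_1\wedge\dots\wedge y_j,\ \omega\wedge z_1\wedge\dots\wedge z_j)&=G(\omega)\det\big(G(y_i,z_l)\big),\\ G\big(\iota_\ell(\omega\wedge y),\omega\big)&=\pm G(\omega)\,\ell(y).\end{aligned} \tag{3}$$
If $G$ is positive definite on $U$, then Cauchy–Schwarz in a $G$-orthonormal basis gives
$$G(\omega)\,\ell(w)^2\le G(w)\,G(\iota_\ell\omega)\qquad(w\in U). \tag{4}$$

Call a form *simple* if it is $N$ or a coordinate form.

**Lemma 5.** *Let $I$ and $J$ be lists of $k$ forms each from $\mathcal R\cup\{N\}$, with at least $j$ simple entries in total. Then $G(\omega_I,\omega_J)$ is an integer of absolute value at most $n^2\Delta_{n+1+k-j}$. In particular, its absolute value is at most $\Gamma$ if $k-j\le n-2$.*

*Proof.* We may assume that both lists are independent. Choose $[B\ Y]$ for $I$ and $[B'\ Y']$ for $J$ as above. Changing bases in the first $n+1$ columns and rows gives
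$$\det\begin{pmatrix}G&J^\top\\ I&0\end{pmatrix}=\pm\det(B'^\top GB)\det(IY)\det(JY')=\pm G(\omega_I,\omega_J).$$
The form $N$ occurs at most once in each list. Expanding it by linearity gives at most $n^2$ determinants, each with at least $j$ unit rows or columns in the border. Expanding along these leaves zero or, up to sign, a minor of $M$ of order at most $n+1+k-j$. $\square$

### 2.3 Minimizers and lattices

The following observation underlies [15].

**Lemma 6.** *Among the minimizers of a quadratic function on a non-empty polytope, choose one lying in a face of least dimension. It is stationary on the affine hull of that face, and the Hessian is positive definite on the direction space of the face.*

*Proof.* The minimizer lies in the relative interior of the face. So it is stationary, and the Hessian is positive semidefinite there. Moving along a direction of zero curvature would give a minimizer in a smaller face. $\square$

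We use two theorems from the geometry of numbers.

- **Minkowski's linear forms theorem.** Let $\lambda_1,\dots,\lambda_i>0$. If linear forms $F_1,\dots,F_i$ on $\mathbb R^i$ have non-zero determinant of absolute value less than $\lambda_1\cdots\lambda_i$, then some non-zero integer vector satisfies $|F_j|\le\lambda_j$ for all $j$.
- **Banaszczyk's transference theorem** [6]. For a Euclidean lattice of rank $h$, the covering radius times the length of a shortest non-zero dual vector is at most $h/2$.

## 3 Proof of Theorem 1

We first bound the growth of $G$ on faces whose recession directions all have positive curvature.

**Lemma 7.** *Let $E$ be a face of $P$ with $G>0$ on $\operatorname{rec}E\setminus\{0\}$. If $Y\in E$ and $N(Y)\ge5\Gamma$, then $G(Y)\ge N(Y)^2/(2\Gamma)$.*

*Proof.* Let $R=N(Y)$. We may assume that $Y$ minimizes $G$ on the polytope $E\cap\{N=R\}$ and is chosen as in Lemma 6. Let $I$ be a maximal independent list of forms of $\mathcal R$ vanishing at $Y$.

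The list $(I,N,t)$ is independent. Otherwise $N$ would be constant on the smallest face of $P$ containing $Y$, whereas Cramer's rule gives $N\le n\Delta_n\le\Gamma$ at every vertex of $P$. In particular, $|I|\le n-1$.

By Lemma 6, $G$ is positive definite on $U=\ker(I,N,t)$. By Lemma 5, $D=G(\omega_{I,N,t})$ lies in $[1,\Gamma]$. Let $u,Y_0\in\ker I$ be the vectors $G$-orthogonal to $U$ on which $(N,t)$ equals $(1,0)$ and $(0,1)$, respectively. Stationarity gives $Y=Y_0+Ru$. Moreover,
$$\omega_{I,t}=\pm\omega_{I,N,t}\wedge u,\qquad \omega_{I,N}=\pm\omega_{I,N,t}\wedge Y_0.$$
By (3) and Lemma 5, the numbers
$$DG(u),\quad DG(u,Y_0),\quad DG(Y_0),\quad D\ell(u),\quad D\ell(Y_0)\qquad(\ell\in\mathcal R)$$
are integers of absolute value at most $\Gamma$. The first three use lists of length at most $n$ with two simple entries. The last two use lists of length at most $n+1$ with three simple entries.

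If $\ell(u)<0$ for some $\ell\in\mathcal R$, then $D\ell(Y)\le\Gamma-R<0$, which is impossible. Hence $u\in\operatorname{rec}E$, and so $DG(u)\ge1$. Therefore $DG(Y)\ge R^2-2\Gamma R-\Gamma\ge R^2/2$. $\square$

### 3.1 Projecting along a critical direction

For $u\in\operatorname{rec}P$ with $N(u)=1$, put
$$\mathcal R_u=\{\ell\in\mathcal R:\ell(u)=0\},\qquad V=\ker\mathcal R_u,\qquad V_0=V\cap\ker N.$$
Then $t\in\mathcal R_u$, and $V$ is the span of the smallest face of $\operatorname{rec}P$ containing $u$.

Call $u$ *critical* if $G$ is positive definite on $V_0$ and $G(u,V_0)=0$. A critical direction is the unique solution of a rational linear system, so it is rational. By Lemma 6, for every unbounded face $E$ of $P$, the minimum of $G$ on $\operatorname{rec}E\cap\{N=1\}$ is attained at a critical direction.

Fix a critical $u$, and let $k=n-\dim V\le n-1$. The subspace
$$W=\{X:N(X)=0,\ G(X,V_0)=0\}$$
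is a complement of $V$ of dimension $k+1$. Let $\pi$ be the projection onto $W$ along $V$. Let $\Lambda=\pi\mathbb Z^{n+1}$, and let $\omega_\Lambda$ be the exterior product of a basis of this lattice. The forms in $\mathcal R_u$ factor through $\pi$ and are integral on $\Lambda$. The pointed polyhedron
$$\bar P=\{X\in W:t(X)=1,\ \ell(X)\ge0\text{ for all }\ell\in\mathcal R_u\}$$
contains $\pi P$. By a *mixed point of $\bar P$* we mean a point of $\bar P\cap(\Lambda+\pi C)$.

Put $\omega_0=\iota_N\omega_V$ and $D=G(\omega_0)$. Then $\omega_0$ has top degree in $V_0$, we have $\omega_V=\pm\omega_0\wedge u$, and $D$ is a positive integer. Since $\omega_V\wedge\omega_\Lambda=\pm e^1\wedge\dots\wedge e^{n+1}$, every list $I$ from $\mathcal R_u$ satisfies
$$\omega_I=\pm\omega_0\wedge u\wedge\iota_I\omega_\Lambda,\qquad \omega_{I,N}=\pm\omega_0\wedge\iota_I\omega_\Lambda. \tag{5}$$

For a list $I$ of $k$ forms from $\mathcal R_u$, let $g_I=\iota_I\omega_\Lambda\in\Lambda$. Let $\mathcal G$ be the set of all $\pm g_I$. This set spans $W$ and contains a generator of each extreme ray of $\operatorname{rec}\bar P$. Each vertex of $\bar P$ equals $g/t(g)$ for some $g\in\mathcal G$ with $t(g)\ge1$.

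Call $X\in\bar P$ *reduced* if $X-g\notin\bar P$ for every non-zero $g\in\Lambda\cap\operatorname{rec}\bar P$. The form $\Sigma=\sum_{\ell\in\mathcal R_u}\ell$ is non-negative on $\bar P$ and at least $1$ on each such $g$. So any mixed point becomes a reduced mixed point after finitely many subtractions.

By Carathéodory's theorem, $X\in\bar P$ is a convex combination of vertices plus a non-negative combination of at most $k$ ray generators from $\mathcal G$. If $X$ is reduced, the ray coefficients are less than $1$. Thus
$$X\text{ reduced}\quad\Longrightarrow\quad X\in n\operatorname{conv}\mathcal G. \tag{6}$$

**Lemma 8.** *Let $g,g'\in\mathcal G$ and $\ell\in\mathcal R$. Then $DG(u)$ and $D\ell(u)$ are integers, and each of*
$$D,\quad D|G(g,g')|,\quad D|G(u,g)|,\quad D|\ell(g)|,\quad D\,t(g)^2,\quad G(\iota_\ell\omega_0)$$
*is at most $\Gamma$.*

*Proof.* By (3), $DG(u)=G(\omega_V)$ and $D\ell(u)=\pm G(\iota_\ell\omega_V,\omega_0)$. Both are integers.

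Let $J$ be a list of $k+1$ independent forms from $\mathcal R_u$ that includes $t$. Then $\theta=\iota_J\omega_\Lambda$ is a non-zero integer. Equations (3) and (5) give the following identities.

| Identity | Length of lists | Simple entries (at least) |
|---|---|---|
| $\theta^2D=G(\omega_{J,N})$ | $k+2$ | 4 |
| $DG(g_I,g_{I'})=\pm G(\omega_{I,N},\omega_{I',N})$ | $k+1$ | 2 |
| $\theta DG(u,g_I)=\pm G(\omega_J,\omega_{I,N})$ | $k+1$ | 2 |
| $\theta D\ell(g_I)=\pm G(\omega_{I,N,\ell},\omega_{J,N})$ | $k+2$ | 3 |
| $D\,t(g_I)^2=G(\omega_{I,N,t})$ | $k+2$ | 4 |
| $\theta^2G(\iota_\ell\omega_0)=G(\omega_{J,N,\ell})$ | $k+3$ | 4 |

In each row the difference of the last two columns is at most $k-1\le n-2$, so Lemma 5 applies. $\square$

### 3.2 Null directions

In this subsection we assume that $G\ge0$ on $\operatorname{rec}P$. A *null direction* is a critical $u$ with $G(u)=0$. It satisfies $G(u,V)=0$.

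Fix a null direction $u$. Let $r=\rho u$ be the primitive integer vector on its ray, so that $\rho=N(r)\ge1$, and let
$$s(X)=-G(r,X).$$
This form measures how fast $G$ decreases along $r$, since $G(X+\lambda r)=G(X)-2\lambda s(X)$. It vanishes on $V$ and is integral on $\Lambda$.

Let $\mathcal G^+$ consist of $\mathcal G$ and the vectors $\pm\rho^{-1}\iota_s\iota_K\omega_\Lambda$, where $K$ runs over the lists of $k-1$ forms from $\mathcal R_u$. There are no such lists if $k=0$. Write $\|\cdot\|$ for the norm on $W$ with unit ball $\operatorname{conv}\mathcal G^+$.

**Lemma 9.**

(a) *For $X\in W$, we have $D|G(X)|\le\Gamma\|X\|^2$ and $D\,t(X)^2\le\Gamma\|X\|^2$.*

(b) *We have $\rho^2\le D$. The projection of $V\cap\mathbb Z^{n+1}$ onto $V_0$ along $u$ is a lattice whose squared covering radius with respect to $G$ is at most $n^2D/\rho^2$.*

(c) *We have $s\le0$ on $\operatorname{rec}\bar P$, and $s\le\Gamma$ on $\bar P$ and on $P$.*

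*Proof.* (a) It suffices to show $D|G(g,g')|\le\Gamma$ and $D\,t(g)^2\le\Gamma$ for $g,g'\in\mathcal G^+$. Lemma 8 covers the vectors of $\mathcal G$.

Suppose that $g$ comes from a list $K$ of length $k-1$. Write $\iota_K\omega_\Lambda=y\wedge z$ with $y,z\in W$. Then $g=\pm(G(u,y)z-G(u,z)y)$. Let $g'$ come from $K'$ in the same way. Using (5) and $G(u)=0$, and expanding the determinants of order three and two in (3), we obtain
$$G(\omega_K,\omega_{K'})=\pm DG(g,g'),\qquad G(\omega_{K,N},\omega_I)=\pm DG(g,g_I),\qquad G(\omega_{K,t})=-D\,t(g)^2.$$
Lemma 5 bounds all three by $\Gamma$ in absolute value.

(b) Extend $r$ to a basis $y_1,\dots,y_h,r$ of $V\cap\mathbb Z^{n+1}$. The projected lattice has the basis $y_i'=y_i-N(y_i)u$. Its Gram matrix $G(y_i',y_j')=G(y_i,y_j)$ is integral and positive definite, with some determinant $D'\ge1$. Since $\omega_0=\pm\rho\,y_1'\wedge\dots\wedge y_h'$, we have $D=\rho^2D'$.

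The inverse Gram matrix has entries in $\mathbb Z/D'$, so every non-zero dual vector has squared length at least $1/D'$. By the transference theorem, the squared covering radius is at most $n^2D'$.

(c) Let $w\in\operatorname{rec}\bar P$. For small $\varepsilon>0$ we have $u+\varepsilon w\in\operatorname{rec}P$, and hence $2\varepsilon G(u,w)+\varepsilon^2G(w)\ge0$. So $s(w)\le0$. The maximum of $s$ on $\bar P$ is therefore attained at a vertex, where it is at most $\rho\Gamma/D\le\Gamma$ by Lemma 8. Finally, $s(X)=s(\pi X)$. $\square$

The distance one must travel along $u$ to make $G$ non-positive is governed by the ratio of the starting value to the slope. The next proposition is the main step of the proof. It shows that a large starting value and a very small slope cannot both be forced.

**Proposition 10.** *Suppose that $s$ is positive at some mixed point of $\bar P$. Then there is a reduced mixed point $X\in\bar P$ with $s(X)>0$ and*
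$$\frac{\|X\|^2}{\rho\,s(X)}\le9n^5\Theta.$$

*Proof.* Reducing a point does not decrease $s$, by Lemma 9(c). The set $\Lambda+\pi C$ is closed, so by (6) the form $s$ attains its maximum over the mixed points of $\bar P$. The maximizers with least $\Sigma$ form a non-empty compact set of reduced points. Let $X$ be an extreme point of the convex hull of this set.

Then $X$ is a vertex of its fibre $\bar P\cap(X+\pi C)$. Put $q'=\dim\pi C$ and $p'=k-q'$. There are forms $\ell_1,\dots,\ell_{q'}\in\mathcal R_u$ that vanish at $X$ and are independent on $\pi C$. The polyhedron
$$E=\{Y\in\bar P:\ s(Y)\ge0,\ \ell_1(Y)=\dots=\ell_{q'}(Y)=0\}$$
contains $X$ and has dimension at most $p'$. By Lemma 9(c), $s$ vanishes on $\operatorname{rec}E$.

Set
$$\mu=\frac{\|X\|}{n},\qquad T=\frac{3\rho}{\mu},\qquad \eta=\frac1{nT}.$$
By (6), $0<\mu\le1$, and so $\eta\le\rho\eta\le1$. Call $v\in E$ *good* if one of the following holds:

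- $s(v)\ge\mu/2$;
- $s(v)=0$, and $\tau v\in\Lambda$ for some positive integer $\tau\le T$.

**Claim 1.** *The point $X$ is the sum of a convex combination of good points and a vector in the span of $\operatorname{rec}E$.*

*Proof of claim.* We start with two observations.

At a vertex $v$ of $E$, some $k$ independent forms of $\mathcal R_u\cup\{s\}$ vanish. Contracting $\omega_\Lambda$ by them gives $\pm\tau v\in\Lambda$, where $\tau$ is a positive integer and $\tau\|v\|\le\rho$. If $s(v)>0$, then $s$ is not among these forms. In that case $\tau\|v\|\le1$, and $s(v)\ge1/\tau\ge\|v\|$. Hence every vertex with $\|v\|\ge\mu/2$ is good.

On an edge of $E$, bounded or not, some $k-1$ independent forms vanish. Contracting $\omega_\Lambda$ by them and by $t$ gives a non-zero *edge vector* $w\in\Lambda$ parallel to the edge. It satisfies $\|w\|\le\rho$, and $\|w\|\le1$ unless $s$ vanishes on the whole edge.

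Now start from $X$. While the smallest face of $E$ containing the current point is unbounded, take an extreme ray of its recession cone and move against that ray until reaching a smaller face. This gives
$$X=Y+\sum_i\lambda_ig_i.$$
Here $Y$ lies in a bounded face $E'$, and the $g_i$ are at most $k$ primitive vectors of $\Lambda$ on extreme rays of $\operatorname{rec}E$. Since $X$ is reduced, $0\le\lambda_i<1$. As $\|X\|=n\mu$ and $k+1\le n$, either some $\|g_i\|\ge\mu$, or $\|Y\|\ge\mu$.

*Suppose that $\|g\|\ge\mu$ for some $g=g_i$.* The lineality space of $E+\mathbb Rg$ is $\mathbb Rg$. Each minimal face of this polyhedron is the affine hull of an unbounded edge of $E$ parallel to $g$. It suffices to find a good point on each such edge.

The contraction of $\omega_\Lambda$ by the $k-1$ forms of the edge equals $g\wedge y$, for some $y\in\Lambda$ in the linear span of the edge. The edge vector is therefore $\pm\tau g$, with $\tau=|t(y)|\ge1$. Adding a large integer multiple of $g$ to $y/t(y)$ gives a point $v$ on the edge with $\tau v\in\Lambda$. The form $s$ is constant on the edge. If it is zero, then $\tau\le\rho/\mu$. If it is positive, then $\tau\le1/\mu$ and $s(v)\ge\mu$. In both cases $v$ is good.

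*Suppose that $\|Y\|\ge\mu$.* Choose a linear form $f$ with $|f(\cdot)|\le\|\cdot\|$ and $f(Y)\ge\mu$. It suffices to show that every vertex $y$ of the polytope $E'\cap\{f\ge\mu\}$ is a convex combination of good points.

If $y$ is a vertex of $E'$, it is good. Otherwise $f(y)=\mu$, and $y$ lies on an edge $[v,v']$ of $E'$ with $f(v)>\mu>f(v')$. The vertex $v$ is good. If $f(v')\ge\mu/2$, so is $v'$. Assume therefore that $f(v')<\mu/2$. Orient the edge vector $w$ so that $v'=y+\lambda w$ with $\lambda>0$. Then $\lambda\|w\|>\mu/2$.

If $s$ does not vanish on the whole edge, then $\lambda>\mu/2$, and there are three possibilities:

- if $s(w)\ge1$, then $s(v')\ge\lambda$ and $v'$ is good;
- if $s(w)\le-1$, then $s(y)\ge\lambda$ and $y$ is good;
- if $s(w)=0$, then $s(y)=s(v)\ge\mu/2$ and $y$ is good.

If $s$ vanishes on the edge, then $\tau v\in\Lambda$ for some positive integer $\tau\le\rho/\mu$. Choose a multiple $\tau'$ of $\tau$ in $[2\rho/\mu,\,3\rho/\mu]$. Along the points $v+iw/\tau'$, $i=0,1,\dots$, the form $f$ decreases in steps of at most $\mu/2$. So one of these points lies in $[y,v']$. It is good, and $y$ lies between it and $v$. $\diamond$

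**Claim 2.** *We have $s(X)\ge\rho\,\eta^{2^{p'}}$.*

*Proof of claim.* By Claim 1 and Carathéodory's theorem, $X=\sum_j\lambda_jv_j+z$. Here the sum is a convex combination of at most $p'+1\le n$ good points, and $z$ is in the span of $\operatorname{rec}E$.

Let $\varepsilon$ be the total weight of the points with $s(v_j)>0$. Then $\varepsilon>0$ and $s(X)\ge\varepsilon\mu/2$. Let $v_1,\dots,v_h$ be the points with $s(v_j)=0$ and $\lambda_j>\varepsilon$, ordered by decreasing weight. Then $h\le p'$. For $j\le h$, choose a positive integer $\tau_j\le T$ with $\tau_jv_j\in\Lambda$. We show that
$$1-\sum_{j\le i}\lambda_j\ \ge\ \Pi_i:=\prod_{j\le i}\frac{\lambda_j}{T}\qquad(0\le i\le h). \tag{7}$$

Suppose that (7) fails for some $i\ge1$. In variables $m_1,\dots,m_i$, put $\kappa=\sum_{j\le i}\tau_jm_j$. The $i$ linear forms $\tau_jm_j-\lambda_j\kappa$ have determinant
$$\Big(1-\sum_{j\le i}\lambda_j\Big)\prod_{j\le i}\tau_j,$$
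which is positive and less than $\lambda_1\cdots\lambda_i$. Minkowski's theorem gives a non-zero integer vector with $|\tau_jm_j-\lambda_j\kappa|\le\lambda_j$ for all $j\le i$. Since each $\lambda_j<1$, we have $\kappa\ne0$. Changing signs if necessary, assume $\kappa\ge1$. Consider
$$X'=(\kappa+1)X-\sum_{j\le i}m_j\tau_jv_j\ \in\ \Lambda+\pi C.$$
The coefficients of the $v_j$ in $X'-(\kappa+1)z$ are non-negative and sum to $1$. Adding a large lattice vector from the relative interior of $\operatorname{rec}E$ therefore moves $X'$ into $E$. This gives a mixed point at which $s$ equals $(\kappa+1)s(X)$, contradicting the maximality of $s(X)$. So (7) holds.

The left side of (7) is at most $n\lambda_{i+1}$ for $i<h$, and at most $n\varepsilon$ for $i=h$. Hence $\Pi_{i+1}\ge\eta\,\Pi_i^2$ for $i<h$. Since $\Pi_0=1$, we get $n\varepsilon\ge\Pi_h\ge\eta^{2^{p'}-1}$. The claim follows because $\mu/(2n)\ge\rho\eta$. $\diamond$

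A second lower bound on $s(X)$ comes from denominators. Let $\nu$ be the index in $\mathbb Z^{q'}$ of the image of $C\cap\mathbb Z^{n+1}$ under $(\ell_1,\dots,\ell_{q'})$. Write $X=Y+y$ with $Y\in\Lambda$ and $y\in\pi C$. Each $\ell_i(y)=-\ell_i(Y)$ is an integer, so some $y'\in C\cap\mathbb Z^{n+1}$ has $\ell_i(y')=\nu\ell_i(y)$ for all $i$. Then $\nu y=\pi y'$. Thus $\nu X\in\Lambda$ and $s(X)\ge1/\nu$.

Put
$$\xi=\frac{\rho\eta^2}{s(X)}=\frac{\|X\|^2}{9n^4\rho\,s(X)}.$$
We must show that $\xi\le n\Theta$. For every $a\ge2^{p'}$, our two lower bounds on $s(X)$ give
$$\xi\le\eta^{2-a},\qquad \xi\le\nu\rho\,\eta^2\le\nu\eta. \tag{8}$$

*Suppose that $V\subseteq C$.* Then $q'=q-\dim V\le q-1$ and $p'=p$. The list $I=(\ell_1,\dots,\ell_{q'},x_1,\dots,x_p,t)$ has kernel $V$, and (2) gives $\omega_I=\pm\nu\omega_V$. Lemmas 9(b) and 5 yield
$$(\nu\rho)^2\le\nu^2D=G(\omega_{I,N})\le n^2\Delta_{q+q'-1}\le n^2\Delta_{2q-2}.$$
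Take $a=\max\{2,2^p\}$. By (8),
$$\xi^a\le(\eta^{2-a})^2(\nu\rho\eta^2)^{a-2}=(\nu\rho)^{a-2}.$$
Hence $\xi\le(\nu\rho)^{\alpha_p}\le n\Theta$.

*Suppose that $V\not\subseteq C$.* Then $p'=p-\dim V+\dim(V\cap C)\le p-1$. The index $\nu$ divides a non-zero maximal minor of the matrix of $\ell_1,\dots,\ell_{q'}$ on $C$. After expanding along unit rows, this is, up to sign, a minor of $A$ of order at most $q$. Its square is, up to sign, a minor of $M$ of order at most $2q$. So $\nu^2\le\Delta_{2q}$. Take $a=\max\{2,2^{p-1}\}$. By (8),
$$\xi^{a-1}\le\eta^{2-a}(\nu\eta)^{a-2}=\nu^{a-2}.$$
Hence $\xi\le\nu^{\beta_p}\le\Theta$. $\square$

### 3.3 The three cases

*Proof of Theorem 1.* We first find a mixed point of $P$ with $G\le0$ and $N\le10n^7\Gamma\Theta$.

**Case 1: $G$ takes a negative value on $\operatorname{rec}P$.** Choose a critical $u$ with $G(u)<0$, so that $DG(u)\le-1$. Let $X$ be a reduced mixed point of $\bar P$.

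The extreme rays of $V\cap\operatorname{rec}P$ span $V$. Choose a basis $g_1,\dots,g_h$ of $V$ on these rays, with each $g_i$ of the form $\pm\omega_I$ for a list $I$ of $n$ forms from $\mathcal R$ that includes $t$. These vectors are integral, and Lemma 5 gives $|G(g_i,g_j)|\le\Gamma$ and $N(g_i)^2\le\Gamma$.

Let $R=4n\Gamma$. Since $X+V$ contains a mixed vector, there is $w=\sum_i\lambda_ig_i$ with $0\le\lambda_i<1$ such that $X'=X+Ru+w$ is mixed. We have $0\le N(w)\le n\Gamma$ and $G(w)\le n^2\Gamma$.

For $\ell\in\mathcal R_u$ we have $\ell(X')=\ell(X)$. For every other $\ell\in\mathcal R$, Lemma 8 and (6) give $D\ell(X')\ge-n\Gamma+R>0$. So $X'\in P$. The vector $w-N(w)u\in V_0$ is $G$-orthogonal to both $X$ and $u$. Therefore
$$\begin{aligned}DG(X')&=DG(X)+2(R+N(w))\,DG(X,u)+(R^2+2RN(w))\,DG(u)+DG(w)\\&\le n^2\Gamma+10n^2\Gamma^2-16n^2\Gamma^2+n^2\Gamma^2<0.\end{aligned}$$
Finally, $N(X')=R+N(w)\le5n\Gamma$.

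**Case 2: $G\ge0$ on $\operatorname{rec}P$, and $G(u,X)\ge0$ for every null direction $u$ and every mixed $X\in P$.** Let $X\in P$ be mixed. If $r$ is the primitive vector of a null direction, then $G(X-r)\le G(X)$. After finitely many such subtractions, we may assume that $X-r\notin P$ for all such $r$.

Start with $Y=X$, and let $E$ be the smallest face of $P$ containing $Y$. If $G$ has a non-trivial zero in $\operatorname{rec}E$, then $\operatorname{rec}E$ contains a null direction. Move $Y$ against it until reaching a smaller face, and repeat. After at most $n$ steps,
$$X=Y+w,\qquad w=\sum_i\lambda_ir_i,\qquad 0\le\lambda_i<1,$$
where the $r_i$ are primitive vectors of null directions and Lemma 7 applies to the face of $Y$. By Lemmas 8 and 9, $N(r_i)\le\Gamma$ and $G(r_i,Y)\ge-\Gamma$. Hence
$$N(X)\le N(Y)+n\Gamma,\qquad G(Y)=G(X)-G(w,X)-G(w,Y)\le G(X)+n\Gamma. \tag{9}$$
If we start from a solution, then $G(Y)\le n\Gamma$. Lemma 7 gives $N(Y)\le5n\Gamma$, and so $N(X)\le6n\Gamma$.

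**Case 3: $G\ge0$ on $\operatorname{rec}P$, and $G(u,\cdot)$ is negative at a mixed point of $P$ for some null direction $u$.** Take $X\in\bar P$ from Proposition 10. The set $X+V$ contains a mixed vector
$$X'=X+w+Ru,\qquad w\in V_0,\quad R\in\mathbb R.$$
By Lemma 9(b), adding a vector of $V\cap\mathbb Z^{n+1}$ makes $G(w)\le n^2D/\rho^2$. Adding an integer multiple of $r$ then makes
$$9n^7\Gamma\Theta\le R\le9n^7\Gamma\Theta+\rho\le10n^7\Gamma\Theta.$$

We check that $X'\in P$. The forms in $\mathcal R_u$ take the same values at $X'$ and $X$. For any other $\ell\in\mathcal R$, we have $\ell(u)\ge1/\rho$. Lemma 8 and (6) give $|\ell(X)|\le n\Gamma/D\le n\Gamma/\rho$. Lemma 8 and (4) give $\ell(w)^2\le n^2\Gamma/\rho^2$. Thus $\rho\,\ell(X')\ge R-2n\Gamma\ge0$.

Since $t(X)=1$, Lemma 9 gives $D\le\Gamma\|X\|^2$ and $G(X)\le\Gamma\|X\|^2/\rho^2$. Therefore
$$G(X')=G(X)+G(w)-\frac{2R\,s(X)}{\rho}\le\frac{2s(X)}{\rho}\left(n^2\Gamma\,\frac{\|X\|^2}{\rho\,s(X)}-R\right)\le0,$$
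by Proposition 10. As $N(X')=R$, this settles Case 3.

It remains to make the solution rational. Let $R_0=\lceil10n^7\Gamma\Theta\rceil\le11n^9\Delta_{2n-1}\Theta$. Fix the integer coordinates of the solution just found. Minimize $G$ over the continuous coordinates, subject to $X\in P$ and $x_j\le R_0$, and choose the minimizer as in Lemma 6. It is again a solution.

Take a maximal independent set of constraints of this problem that are tight at the minimizer. By Lemma 6, these equations and the stationarity conditions form a non-singular linear system in the continuous coordinates and the multipliers. Its right-hand side is integral. After expanding along unit rows and columns, its determinant is, up to sign, a minor of $M$ of order at most $2q$. Cramer's rule gives a common denominator of at most $\Delta_{2q}$. $\square$

*Proof of Proposition 4.* Treat each orthant containing a feasible point separately. Since the objective is bounded below, the hypotheses of Case 2 hold.

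The argument for (6), applied to $P$, gives a mixed point $X^0\in P$ in $(n+1)\operatorname{conv}\{\pm\omega_I\}$, where $I$ runs over the lists of $n$ forms from $\mathcal R$. Put $\Gamma'=n^2\Delta\ge\Gamma$. By Lemma 5, $G(X^0)\le4n^2\Gamma'$.

Case 2 replaces any mixed $X\in P$ with $G(X)\le G(X^0)$ by a mixed point of no larger value that satisfies (9). Then $G(Y)\le5n^2\Gamma'$, and Lemma 7 gives $N(Y)\le5n\Gamma'$. So the infimum is unchanged on the compact set of mixed points of $P$ with $N\le6n\Gamma'=6n^3\Delta$. $\square$

## 4 Proof of Theorem 2

The entries of $M$ are at most $2L$ in absolute value. Hadamard's inequality gives $\Delta_j\le(2L\sqrt j)^j$ for $j\ge1$, so the upper bound follows from Theorem 1.

For the lower bound we need two lemmas. The notation of this section is independent of Section 3. The first lemma uses integrality to force an affine form to take a very small positive value.

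Let $h\ge2$ and $\delta\ge2$ be integers, and put $a_j=\delta^{2^{j-1}}$. Then $a_1\cdots a_j=\delta^{2^j-1}$, and $b_j=(a_j-1)/(\delta-1)$ is an integer. Define affine forms in $u_1,\dots,u_h$ by
$$f_0=1,\qquad f_j=\frac{f_{j-1}-2(\delta-1)u_j}{a_j},\qquad \sigma_j=\frac{f_{j-1}-f_j}{\delta-1}.$$
Substitution gives
$$\sigma_j=\frac{b_jf_{j-1}+2u_j}{a_j}=b_jf_j+2u_j. \tag{10}$$

**Lemma 11.** *A vector $u\in\mathbb Z^h$ satisfies $\sigma_1,\dots,\sigma_h\ge0$ and $f_h\ge0$ if and only if $u=0$. In that case $f_h=\delta^{1-2^h}$.*

*Proof.* At $u=0$ we have $f_j=\delta^{1-2^j}$, and the inequalities hold. Conversely, they imply that every $f_j\ge0$. Suppose that $u_1=\dots=u_{j-1}=0$, so that $f_{j-1}=\delta/a_j\le1$. Then $f_j\ge0$ gives $u_j\le1/2$. Also, $\sigma_j\ge0$ gives $-2u_j\le b_j\delta/a_j<2$. Hence $u_j=0$. $\square$

The second lemma rewrites such forms with small integer coefficients. For an affine form $\chi$, let $|\chi|$ be its largest absolute coefficient, including the constant term. Write $\chi\equiv\chi'$ if $\chi-\chi'$ has integer coefficients.

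**Lemma 12.** *Let $B\ge2$ and $k\ge1$ be integers, and let $\psi$ be an affine form with $B^k\psi\equiv0$. There are $k$ linear equations, with integer coefficients bounded by $B$, that determine $k$ new continuous variables and have the following property. Subject to these equations, every form $\chi$ congruent to an integer multiple of $\psi$ equals an affine form in the old and new variables with integer coefficients bounded by $|\chi|+kB$.*

*Proof.* For $0\le i\le k$, let $y_i$ be obtained from $B^{k-i}\psi$ by replacing each coefficient by its fractional part. Then $y_0=0$, and $By_i-y_{i-1}$ is a form with integer coefficients in $[0,B)$. Use these $k$ identities as equations defining new variables $y_1,\dots,y_k$.

If $\chi\equiv m\psi$, we may take $0\le m<B^k$ and write $m=\sum_{i=1}^km_iB^{k-i}$ in base $B$. Then $\chi-\sum_im_iy_i$, as a form in the old variables, has integer coefficients bounded by $|\chi|+kB$. $\square$

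Below we substitute for each $u_j$ an affine form in the integer variables, with integer coefficients and $|u_j|\le Ba_j$. By induction,
$$|f_j|\le4(\delta-1)B,\qquad |\sigma_j|\le8B. \tag{11}$$
Moreover $a_jf_j\equiv f_{j-1}$. Together with (10), this shows that every $\sigma_j$ is congruent to an integer multiple of $f_h$, and that $\delta^{2^h-1}f_h\equiv0$.

*Proof of the lower bound in Theorem 2.* We give three families of instances.

**Family 1: exponent $2n-1$, for all $p,q$.** With $x_0=1$, impose
$$x_i\ge Lx_{i-1}\quad(1\le i<n),\qquad x_n\ge Lx_{n-1}^2.$$
This system has integer solutions, and every real solution has $x_n\ge L^{2n-1}$.

**Family 2: exponent $2n-1+\alpha_p(q-1)$, for $p,q\ge2$.** Let $h=p$ and $k=q-1$. For an integer $K\ge2$, put $\delta=K^k$ and $B=K^{2^h}$, so that $B^k=\delta^{2^h}$.

The integer variables are $w_1,\dots,w_h$. With $w_0=1$, substitute $u_j=w_j-Ba_jw_{j-1}$. Apply Lemma 12 to $\psi=f_h/\delta$, and add one more continuous variable $z$. Impose
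$$\sigma_1,\dots,\sigma_h\ge0,\qquad \psi\ge0,\qquad Bw_h^2-\psi z\le0.$$
By (11) and Lemma 12, this system can be written with integer coefficients of absolute value $O(nB)$.

By Lemma 11, the linear inequalities hold exactly when $u=0$. In that case $w_h=B^{h+k}/\delta=B^{n-1}/\delta$ and $\psi=B^{-k}$. So the system is feasible, and every solution has
$$z\ge B^{2n-1+k}/\delta^2=B^{2n-1+\alpha_p(q-1)}.$$

**Family 3: exponent $2n-1+\beta_pq$, for $p\ge3$ and $q\ge1$.** Let $h=p-1$ and $k=q$. For an integer $K\ge2$, put $\delta=K^k$ and $B=K^{2^h-1}$, so that $B^k=\delta^{2^h-1}$.

The integer variables are $v,z,w_2,\dots,w_h$. Write $w_1$ for the form $v-\delta z$, and substitute
$$u_1=w_1-B\delta,\qquad u_2=w_2-B\delta w_1,\qquad u_j=w_j-Ba_jw_{j-1}\quad(j\ge3).$$
Again $|u_j|\le Ba_j$. Apply Lemma 12 to $\psi=f_h$. Let $\sigma=\sigma_1+\dots+\sigma_h$, so that $f_h=1-(\delta-1)\sigma$ and $|\sigma|\le5B$. Impose
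$$\sigma_1,\dots,\sigma_h\ge0,\qquad z\ge0,\qquad 1+Bw_h^2+(v-z)\sigma-z\le0.$$
This system too can be written with integer coefficients of absolute value $O(nB)$.

Since $v-z=w_1+(\delta-1)z$, the quadratic inequality is equivalent to
$$zf_h\ge1+Bw_h^2+w_1\sigma.$$
The constraint $\sigma_1=(1+2u_1)/\delta\ge0$ gives $u_1\ge0$, and hence $w_1>0$. So every solution has $f_h>0$, and Lemma 11 gives $u=0$. Conversely, $u=0$ and any sufficiently large integer $z$ give a solution.

At $u=0$ we have $w_h=B^{h+k}/\delta=B^{n-1}/\delta$ and $f_h=B^{-k}$. Therefore every solution has
$$v\ge\delta z\ge B^{2n-1+k}/\delta=B^{2n-1+\beta_pq}.$$

In Families 2 and 3 we double the quadratic inequality, so that the symmetric matrix $H$ is integral. All entries are then bounded by $c_0nB$, for an absolute constant $c_0$. Given a large $L$, choose the largest $K$ with $c_0nB\le L$. For fixed $n$, the ratio of consecutive values of $B$ tends to $1$. So $B\ge L/(2c_0n)$ once $L$ is large enough.

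Outside the ranges of Families 2 and 3, the corresponding term in the definition of $e(p,q)$ is non-positive. Hence one of the three families has exponent $e(p,q)$. Since $e(p,q)\le3n$, we conclude that $S_{p,q}(L)\ge(2c_0n)^{-3n}L^{e(p,q)}$. $\square$
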